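\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]

\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bl}{\boldsymbol{\ell}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\defeq}{\overset{\mathrm{def}}{=}}

\title{A Short Proof of Guaranteed Coverage\\ for Small-Sample Mean Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In 1969, Anderson gave a confidence bound on the mean of a bounded distribution that is valid at every sample size. In 2021, Phan, Thomas and Learned-Miller improved on it with a family of bounds, one for each function used to order the samples. Their main theorem, proved through five lemmas, states that every member of the family has \emph{guaranteed coverage}. We prove this theorem in two short steps. First, if the sample is generated from the same uniform variables that define the bound, then the induced mean is an upper Riemann sum for the true mean. Second, the bound can then fail only on an increasing union of events, each of probability at most $\alpha$. The proof is self-contained and places no restriction on the ordering function, on atoms, or on the lower tail.
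\end{abstract}

\section{Introduction}
\label{sec:intro}

In this work we consider upper confidence bounds (UCBs) on the mean $\mu$ of an unknown CDF $F$, computed from $n$ independent observations $\X=(X_1,\dots,X_n)$. All that is known about $F$ is that the observations lie in a given set $D$ that is bounded above. A UCB $b^\alpha$ has \emph{guaranteed coverage} if
\begin{equation}
\PP\bigl(b^\alpha(\X)<\mu\bigr)\le\alpha
\end{equation}
for every such $F$, every $n\ge 1$ and every $\alpha\in(0,1)$.

\citet{phan2021} attach a UCB to each function $T:D^n\to\R$, and show that one choice of $T$ gives a bound that never exceeds that of \citet{anderson1969}. Their main result (Theorem~2.7)\footnote{Numbered references to that paper follow its extended arXiv version.} is that coverage is guaranteed whatever $T$ is.

We give a simpler proof of that theorem. The bounds are defined by means of an auxiliary uniform sample $\U$. Because only the law of $\U$ enters the definition, we may suppose in the proof that $\U$ is the very sample that generated the data. This replaces the original chain of comparisons between probabilities by one pointwise inequality, between an integral and its upper Riemann sum.

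We first describe the existing routes to the theorem, and then the earlier ideas on which ours draws.

\subsection{Existing proofs of guaranteed coverage}

\textbf{Phan, Thomas and Learned-Miller.} The original proof bounds the CDF of $T(\X)$ at each point, using a partial order on samples, a multivariate stochastic comparison, and a comparison of $F$ with a stairstep CDF. It then applies the probability integral transform to $T(\X)$. \citet[Theorem~2.1 and Lemma~3.2]{phan2026} use counterparts of these two stages for lower bounds. Section~\ref{sec:original} compares the original proof with ours.

\textbf{Gaffke's bound.} Every member of the family is at least as large as the bound of \citet{gaffke2005} and \citet{lmt2019}. The validity of Gaffke's bound was open for two decades, until it was proved by \citet{vlassis2026}; see \citet[Theorem~6]{bissias2026} for the statement as a confidence bound. This gives a second proof of the theorem, but one that passes through a much stronger result. We make no use of it.

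\subsection{Related arguments}

\textbf{Anderson and Gat.} Bounding the mean by the mean of a stairstep CDF is due to \citet{anderson1969}. \citet[Theorem~1]{gat2008} couples the data with uniform variables to prove the coverage of such a bound, for a fixed envelope and without assuming continuity. Our Lemma~\ref{lem:riemann} is the same inequality, read on the quantile axis. The informal preview in \citet[Section~2.1.1]{phan2021} also passes to uniform coordinates, assuming that $F$ is continuous and invertible and that some sample has a bound exactly equal to $\mu$.

\textbf{Nested sets.} Deriving coverage from an ordering of the sample space goes back at least to \citet{buehler1957}. Writing the data as a function of auxiliary variables, and deriving validity from nested sets of those variables, is the principle behind the inferential models of \citet{martin2013}.

Both of our ingredients are thus classical. The contribution is to show that, with a single coupling kept throughout, they prove the whole theorem directly.

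\section{The Family of Confidence Bounds}
\label{sec:family}

In this section we recall the bounds of \citet{phan2021} and prove their coverage. Vectors of length $n$ are written in bold, and $x_{(1)}\le\dots\le x_{(n)}$ are the sorted entries of $\bx$. The entries of $\U=(U_1,\dots,U_n)$ are independent and uniform on $(0,1)$.

Let $D\subset\R$ contain the observations with probability one, and suppose that $s_D\defeq\sup D$ is finite. Thus $D$ may be the support of $F$ or any superset that is bounded above. We ignore the null event $\X\notin D^n$. The mean $\mu$ exists in $[-\infty,s_D]$.

For $0<p<1$, the $p$-quantile of a random variable $Y$ is $Q(p,Y)\defeq\inf\{y:\PP(Y\le y)\ge p\}$. Since CDFs are right-continuous,
\begin{equation}
\label{eq:quantile}
Q(p,Y)\le y\iff p\le\PP(Y\le y).
\end{equation}

\textbf{The induced mean.} For $\bx\in(-\infty,s_D]^n$ and $\bu\in[0,1]^n$, the induced mean \citep{lmt2019} is
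\begin{equation}
m(\bx,\bu)\defeq\sum_{i=1}^{n+1}x_{(i)}\bigl(u_{(i)}-u_{(i-1)}\bigr),
\end{equation}
with the conventions $u_{(0)}=0$, $u_{(n+1)}=1$ and $x_{(n+1)}=s_D$.

\textbf{The bound.} Fix any function $T:D^n\to\R$. For $\bx\in D^n$, take the largest induced mean among the samples that $T$ ranks no higher than $\bx$:
\begin{equation}
\label{eq:b}
b(\bx,\bu)\defeq\sup\bigl\{m(\bz,\bu):\bz\in D^n,\ T(\bz)\le T(\bx)\bigr\}.
\end{equation}
The function $b(\bx,\cdot)$ takes values in $[x_{(1)},s_D]$. It is a supremum of continuous functions, so it is Borel.

\begin{definition}[\citealp{phan2021}]
\label{def:bound}
The UCB for the sample $\bx$ at level $1-\alpha$ is
\begin{equation}
b^\alpha(\bx)\defeq Q\bigl(1-\alpha,\,b(\bx,\U)\bigr).
\end{equation}
\end{definition}

Note that $b^\alpha$ is a non-random function of $\bx$. To find its coverage, we may therefore construct the sample $\X$ in any way that gives it the right law.

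\subsection{Guaranteed Coverage}

\subsubsection{Preview of proof}

The idea is already visible when $n=1$ and $T(x)=x$. Here $m(x,u)=ux+(1-u)s_D$ is non-increasing in $u$, and $b^\alpha(x)=m(x,\alpha)$. Let $q$ be the quantile function of $F$, and generate the observation as $X=q(U)$. The graph of $q$ lies below height $X$ to the left of $U$, and below height $s_D$ to the right. Its integral $\mu$ is therefore at most $m(X,U)$. If $U\ge\alpha$, this is at most $m(X,\alpha)=b^\alpha(X)$. So the bound can fail only if $U\in(0,\alpha)$.

In general there are $n+1$ rectangles instead of two, and the interval $(0,\alpha)$ becomes a subset of the unit cube of volume at most $\alpha$.

\subsubsection{Main Result}
\label{sec:main}

\begin{lemma}
\label{lem:riemann}
Let $q(u)\defeq\inf\{y:F(y)\ge u\}$ for $0<u<1$, and let $X_i=q(U_i)$. Then $\X$ is an i.i.d.\ sample from $F$, and $\mu\le m(\X,\U)$.
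\end{lemma}

\begin{proof}
By Eq.~\ref{eq:quantile}, $\PP(q(U_i)\le y)=\PP(U_i\le F(y))=F(y)$. This gives the first claim, and also $\mu=\int_0^1q$. Since $q$ is non-decreasing and at most $s_D$, we have $q\le X_{(i)}$ on $(U_{(i-1)},U_{(i)})$ for $1\le i\le n+1$. Hence
\[
\mu=\int_0^1q(u)\,du\le\sum_{i=1}^{n+1}X_{(i)}\bigl(U_{(i)}-U_{(i-1)}\bigr)=m(\X,\U).\qedhere
\]
\end{proof}

\begin{theorem}[\citealp{phan2021}, Theorem 2.7]
\label{thm:main}
Let $\X$ consist of $n$ independent observations from $F$. For every function\footnote{If $T$ is not measurable, the probability is an outer probability; see Appendix~\ref{apx:meas}.} $T:D^n\to\R$ and every $\alpha\in(0,1)$,
\begin{equation}
\PP\bigl(b^\alpha(\X)<\mu\bigr)\le\alpha.
\end{equation}
\end{theorem}

\begin{proof}
Construct $\X$ from $\U$ as in Lemma~\ref{lem:riemann}, and define the non-random sets
\[
B\defeq\{\bx\in D^n:b^\alpha(\bx)<\mu\},\qquad
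E_{\bx}\defeq\{\bu\in(0,1)^n:b(\bx,\bu)\ge\mu\}.
\]
Then:
\begin{enumerate}
\item[(i)] $\U\in E_{\X}$, because $b(\X,\U)\ge m(\X,\U)\ge\mu$.
\item[(ii)] If $T(\bx)\le T(\by)$, then $E_{\bx}\subseteq E_{\by}$, by Eq.~\ref{eq:b}.
\item[(iii)] If $\bx\in B$, then $\PP(\U\in E_{\bx})\le\PP\bigl(b(\bx,\U)>b^\alpha(\bx)\bigr)\le\alpha$, by Eq.~\ref{eq:quantile}.
\end{enumerate}
We may assume that $B$ is not empty. Choose $\bx^1,\bx^2,\ldots\in B$ with $T(\bx^k)\uparrow\sup_BT$, taking a constant sequence if the supremum is attained. If $\X\in B$, then $T(\X)\le T(\bx^k)$ for some $k$, so $\U\in E_{\bx^k}$ by (i) and (ii). The sets $E_{\bx^k}$ increase with $k$, so (iii) gives
\[
\PP(\X\in B)\le\PP\Bigl(\U\in\bigcup_kE_{\bx^k}\Bigr)=\lim_{k\to\infty}\PP(\U\in E_{\bx^k})\le\alpha.\qedhere
\]
\end{proof}

\section{Relationships with Existing Results}

The proof is now complete. In this section we identify what it removes from the original argument, and we recall why the family improves on Anderson's bound.

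\subsection{Comparison with the Original Proof}
\label{sec:original}

\citet{phan2021} work with three random samples: the data $\X$, a second sample $\Z$ from $F$, and $\U$. They prove that
\begin{align*}
\PP_{\X}\bigl(b^\alpha(\X)<\mu\bigr)
&\le\PP_{\X}\bigl(\PP_{\U}(b(\X,\U)\ge\mu)\le\alpha\bigr)\\
&\le\PP_{\X}\bigl(\PP_{\Z}(T(\Z)\le T(\X))\le\alpha\bigr)\le\alpha.
\end{align*}
Most of the work lies in the middle inequality, which transfers a probability about $\Z$ to a probability about $\U$. In our proof $\U$ is the only source of randomness, so there is nothing to transfer. The table shows what becomes of each step.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{p{0.58\textwidth}p{0.32\textwidth}}
\toprule
Step in \citet{phan2021} & In Section~\ref{sec:main}\\
\midrule
$F(X)$ is stochastically at least uniform (Lemma 2.2), derived from the law of $q(U)$ and applied to both $X_i$ and $T(\X)$ & Only the law of $q(U)$ is used\\
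Means of $F$ and of a stairstep CDF, compared by Stieltjes integration and summation by parts (Lemma 2.3) & One Riemann sum\\
Partial order on samples (Definition 2.2), and monotonicity of $m$ in that order & Not needed\\
Bound on the CDF of $T(\Z)$, through an $n$-dimensional extension of Lemma 2.2 (Lemma 2.4) & Not needed\\
Comparison of iterated probabilities (Lemma 2.5) & One increasing union\\
Defining property of the quantile (Lemma 2.6) & Kept, as (iii)\\
\bottomrule
\end{tabular}
\end{center}

The shorter proof also asks for less. It never refers to the distribution of $T(\X)$, so $T$ need not be measurable. It uses the independence of the $U_i$ only to conclude that the $X_i$ are independent. It therefore applies unchanged to dependent observations with common marginal $F$ and a known copula, provided that $\U$ in Definition~\ref{def:bound} is drawn from that copula.

\subsection{Comparison with Anderson's Bound}

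For completeness we include the other claim highlighted by \citet{phan2021}, their Theorem~4.3. The argument is theirs, and we claim no simplification of it.

Anderson's bound is $m(\bx,\bl)$, where $\bl\in[0,1]^n$ is chosen so that the event $A=\{U_{(i)}\ge\ell_{(i)}\text{ for all }i\}$ has probability at least $1-\alpha$.

\begin{theorem}[\citealp{phan2021}]
If $T(\bx)=m(\bx,\bl)$, then $b^\alpha(\bx)\le m(\bx,\bl)$ for every $\bx\in D^n$.
\end{theorem}

\begin{proof}
Summation by parts gives $m(\bz,\bu)=s_D-\sum_{i=1}^nu_{(i)}(z_{(i+1)}-z_{(i)})$. So on $A$, every $\bz$ with $T(\bz)\le T(\bx)$ satisfies $m(\bz,\U)\le m(\bz,\bl)\le m(\bx,\bl)$. Hence $\PP(b(\bx,\U)\le m(\bx,\bl))\ge1-\alpha$, and Eq.~\ref{eq:quantile} applies.
\end{proof}

\begin{thebibliography}{10}

\bibitem[Anderson(1969)]{anderson1969}
Anderson, T.~W. Confidence limits for the expected value of an arbitrary bounded random variable with a continuous distribution function. \emph{Bulletin of the International Statistical Institute}, 43:249--251, 1969.

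\bibitem[Bissias \& Learned-Miller(2026)]{bissias2026}
Bissias, G. and Learned-Miller, E. On the order-conditional optimality of Gaffke's bound. arXiv:2607.22971, 2026.

\bibitem[Buehler(1957)]{buehler1957}
Buehler, R.~J. Confidence intervals for the product of two binomial parameters. \emph{Journal of the American Statistical Association}, 52:482--493, 1957.

\bibitem[Gaffke(2005)]{gaffke2005}
Gaffke, N. Three test statistics for a nonparametric one-sided hypothesis on the mean of a nonnegative variable. \emph{Mathematical Methods of Statistics}, 14(4):451--467, 2005.

\bibitem[Gat(2008)]{gat2008}
Gat, Y. A rigorous lower confidence bound for the expectation of a positive random variable. \emph{Electronic Journal of Statistics}, 2:1021--1027, 2008.

\bibitem[Learned-Miller \& Thomas(2019)]{lmt2019}
Learned-Miller, E. and Thomas, P.~S. A new confidence interval for the mean of a bounded random variable. arXiv:1905.06208, 2019.

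\bibitem[Martin \& Liu(2013)]{martin2013}
Martin, R. and Liu, C. Inferential models: A framework for prior-free posterior probabilistic inference. \emph{Journal of the American Statistical Association}, 108:301--313, 2013.

\bibitem[Phan \& Learned-Miller(2026)]{phan2026}
Phan, M. and Learned-Miller, E. Towards automated confidence bound provers and searchers. arXiv:2607.10379, 2026.

\bibitem[Phan et~al.(2021)]{phan2021}
Phan, M., Thomas, P.~S., and Learned-Miller, E. Towards practical mean bounds for small samples. In \emph{Proceedings of the 38th International Conference on Machine Learning}, PMLR 139:8567--8576, 2021. Extended version: arXiv:2106.03163.

\bibitem[Vlassis \& Thomas(2026)]{vlassis2026}
Vlassis, N. and Thomas, P.~S. An exact distribution-free test for means of nonnegative random variables. Preprint, 2026.

\end{thebibliography}

\appendix

\section{Discussion on Section~\ref{sec:main}: Measurability}
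\label{apx:meas}

The bound $b^\alpha(\bx)$ is a non-decreasing function of $T(\bx)$, so the failure set $B$ has the form $\{T<t\}$ or $\{T\le t\}$ for some $t\in[-\infty,\infty]$. If $T$ is measurable, as the original proof tacitly assumes, then so is $B$, and nothing more needs to be said.

For arbitrary $T$, the proof of Theorem~\ref{thm:main} bounds the outer probability of failure for the sample $q(\U)$, where $q$ acts on each coordinate. We check that the same bound holds on any probability space carrying an i.i.d.\ sample $\X$ from $F$.

The proof gives a Borel set $E\subseteq(0,1)^n$ of volume at most $\alpha$ that contains every $\bu$ with $q(\bu)\in B$. Remove from $(0,1)^n\setminus E$ the null set of points having a coordinate at one of the countably many jumps of $q$. By inner regularity, what remains contains a $\sigma$-compact set $K$ of volume at least $1-\alpha$. Since $q$ is continuous on $K$, the image $q(K)$ is $\sigma$-compact, and hence Borel. It is disjoint from $B$, and
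\[
\PP\bigl(\X\in q(K)\bigr)=\PP\bigl(q(\U)\in q(K)\bigr)\ge\PP(\U\in K)\ge1-\alpha.
\]

\end{document}
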